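# Why Does Classifier Regret Control Coverage?

Claude

*Autonomous unpublished manuscript*

### A Gradient-Step Proof for Conformal Prediction with Learned Weights

## Abstract

Weighted conformal sets can undercover only if the domain classifier that supplies their weights can be improved. We use this observation to give a short, self-contained proof of the end-to-end guarantee of Mittal and Gupta (2026),

$$
\mathbb P_Q\{Y\in\mathcal C_{\widehat w_h}(X)\}\ge 1-\alpha-\frac1{\rho\gamma}\sqrt{\frac{\Delta_{\log}(h)}2}.
$$

Here $h$ is a posterior clipped to $[\gamma,1-\gamma]$, $\rho$ is the prior probability of the target domain, and $\Delta_{\log}(h)$ is the excess log loss. The hypotheses and the constant are unchanged. The proof consists of a weighted count of ranks and one gradient step on the logistic loss, and it never measures the error of the density ratio. The total-variation and $L^1$ bounds of the original argument follow as corollaries. An appendix, which the proof does not use, lowers the penalty to $\sqrt{\Delta_{\log}(h)/(\rho\gamma)}$ and shows that this power of $\gamma$ is optimal.

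## 1 Introduction

A coverage failure tells a domain classifier how to lower its loss. Weighted calibration keeps the miss rate at or below $\alpha$ on the reweighted source population. If the miss rate on the target population is higher, the classifier has underweighted the queries that tend to be missed. Raising its logit on those queries makes it better, and its regret limits how much better it can become.

Weighted conformal prediction is valid under covariate shift when the likelihood ratio is known (Tibshirani et al., 2019). An estimated ratio costs a total-variation term (Lei and Candès, 2021). Mittal and Gupta (2026) apply these results to a fixed world model whose deployment policy changes. Their main theorem, Result 6, bounds the coverage loss by the regret of a source-versus-target classifier. Its proof invokes weighted conformal validity for a normalized surrogate law $\widehat Q$ and then follows the chain

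$$
\begin{aligned}
\text{coverage loss}
&\le \operatorname{TV}(Q,\widehat Q)
\le \mathbb E_P|w-\widehat w_h|
=\frac1\rho\,\mathbb E_M\frac{|\eta-h|}{1-h}\\
&\le\frac1{\rho\gamma}\sqrt{\mathbb E_M(\eta-h)^2}
\le\frac1{\rho\gamma}\sqrt{\frac{\Delta_{\log}(h)}2},
\end{aligned}
$$

where $w$ is the true ratio, $\eta$ the Bayes posterior, and $M$ the mixture of the two covariate laws. The links are a transfer of events between laws, a normalization estimate, a cancellation identity for posterior odds, Cauchy–Schwarz, and Pinsker's inequality.

Each link compares a fitted object with the true one. We compare $h$ with a perturbation of itself, and a single Taylor bound replaces the chain. Sections 2–4 contain the whole proof, including the part usually cited as weighted conformal validity.

## 2 Undercoverage is a target expectation

Let $P$ and $Q$ be the source and target laws of $(X,Y)\in\mathcal X\times\mathcal Y$. As in Mittal and Gupta (2026), assume that $Q\ll P$ and that $w=\mathrm dQ/\mathrm dP$ is a function of $x$ alone. For a world model, $X$ is a state–action pair and $Y$ is the next state. Fix $\alpha\in(0,1)$ and a score $r:\mathcal X\times\mathcal Y\to\mathbb R$. All functions are measurable.

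The calibration pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. from $P$, and the test pair $(X,Y)=(X_{n+1},Y_{n+1})$ is independent of them. We write $\mathbb P_P$ or $\mathbb P_Q$ according to the law of the test pair, and set $R_i=r(X_i,Y_i)$.

A *weight* is a function $v:\mathcal X\to[0,\infty)$ with $0<\mathbb E_Pv<\infty$. Let $q_v(x)$ be the lower $(1-\alpha)$ quantile of

$$
\frac{\sum_{i\le n}v(X_i)\,\delta_{R_i}+v(x)\,\delta_{+\infty}}{\sum_{i\le n}v(X_i)+v(x)},\tag{1}
$$

and let $\mathcal C_v(x)=\{y:r(x,y)\le q_v(x)\}$. Any convention may be used when the denominator vanishes. For a weight or classifier fitted on independent data, every statement below is conditional on that data.

Define the *excess miss rate*

$$
g_v(x)=\mathbb P_P\{Y\notin\mathcal C_v(X)\mid X=x\}-\alpha,
$$

taking a version with values in $[-\alpha,1-\alpha]$. The calibration sample is averaged out, so $g_v$ is a deterministic function. Since $\mathbb P_Q$ has density $w(X)$ with respect to $\mathbb P_P$, conditioning on $X$ gives

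$$
\mathbb P_Q\{Y\notin\mathcal C_v(X)\}-\alpha=\mathbb E_P[wg_v]=\mathbb E_Q\,g_v.\tag{2}
$$

## 3 Counting the missed points

The only property of the conformal set that we need comes from a counting argument of Harrison (2012).

**Lemma 1 (Weighted rank count).** *Every weight $v$ satisfies $\mathbb E_P[vg_v]\le0$.*

*Proof.* Work under $\mathbb P_P$, with all sums running from $1$ to $n+1$. Put $v_i=v(X_i)$, $V=\sum_jv_j$, and

$$
I_i=\mathbf 1\Big\{\sum_{j:\,R_j\ge R_i}v_j\le\alpha V\Big\}.
$$

When $V>0$, the test point is missed exactly when (1) gives mass at most $\alpha$ to $[R_{n+1},+\infty]$, that is, when $I_{n+1}=1$. When $V=0$, we have $v_{n+1}=0$. Hence $\mathbb E_P[vg_v]=\mathbb E[v_{n+1}(I_{n+1}-\alpha)]$.

If some index has $I_i=1$, let $k$ be such an index with the smallest score. Then $\sum_iv_iI_i\le\sum_{j:R_j\ge R_k}v_j\le\alpha V$. In every case, therefore,

$$
\sum_i v_i(I_i-\alpha)\le0.
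$$

The $n+1$ summands are integrable and identically distributed, so each has nonpositive mean. ∎

## 4 Improving the classifier

Fix $\rho\in(0,1)$ and $\gamma\in(0,1/2]$. In the classification problem, the label $D$ equals $1$ with probability $\rho$ and $0$ otherwise. The covariate has law $Q_X$ when $D=1$ and $P_X$ when $D=0$. In this section, $\mathbb E$ without a subscript refers to this joint law. A classifier $f$ has log loss

$$
L(f)=\mathbb E\big[-D\log f(X)-(1-D)\log(1-f(X))\big].
$$

Let $h:\mathcal X\to[\gamma,1-\gamma]$ be the fitted classifier and let $\eta(x)=\Pr(D=1\mid X=x)$. The weight and the regret of $h$ are

$$
\widehat w_h=\frac{1-\rho}{\rho}\,\frac h{1-h},\qquad \Delta_{\log}(h)=L(h)-L(\eta).
$$

The function $p\mapsto-\eta\log p-(1-\eta)\log(1-p)$ is smallest at $p=\eta$. Thus every classifier $f$, clipped or not, satisfies

$$
\Delta_{\log}(h)\ge L(h)-L(f).\tag{3}
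$$

**Proposition 2 (One gradient step).** *For every $g:\mathcal X\to[-1,1]$,*

$$
\mathbb E_Q\,g-\mathbb E_P[\widehat w_hg]\le\frac1{\rho\gamma}\sqrt{\frac{\Delta_{\log}(h)}2}.
$$

*Proof.* Call the left side $\delta$. As a function of the logit $\theta=\log\frac p{1-p}$, the loss of a prediction $p$ is $\log(1+e^\theta)-D\theta$. Its first derivative is $p-D$, and its second derivative is $p(1-p)\le1/4$.

Let $f$ be obtained by adding $tg/(1-h)$ to the logit of $h$. This increment is at most $|t|/\gamma$ in absolute value, so (3) and Taylor's theorem give

$$
\Delta_{\log}(h)\ge t\,\mathbb E\Big[\frac{D-h}{1-h}\,g\Big]-\frac{t^2}{8\gamma^2}
=t\rho\delta-\frac{t^2}{8\gamma^2}.
$$

The equality holds because $(D-h)/(1-h)$ equals $1$ when $D=1$ and $-h/(1-h)$ when $D=0$. Taking $t=4\rho\gamma^2\delta$ yields $\Delta_{\log}(h)\ge2\rho^2\gamma^2\delta^2$. ∎

**Result 3 (End-to-end coverage; Mittal and Gupta, 2026, Result 6).** *Suppose that $Q\ll P$, that $\mathrm dQ/\mathrm dP$ depends only on $x$, and that $h:\mathcal X\to[\gamma,1-\gamma]$ is fixed or fitted on independent data. Then, for every calibration size $n$,*

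$$
\mathbb P_Q\{Y\in\mathcal C_{\widehat w_h}(X)\}\ge 1-\alpha-\frac1{\rho\gamma}\sqrt{\frac{\Delta_{\log}(h)}2}.
$$

*Proof.* Apply Proposition 2 to $g=g_{\widehat w_h}$. By (2), $\mathbb E_Q\,g$ is the target miss probability minus $\alpha$. By Lemma 1, $\mathbb E_P[\widehat w_hg]\le0$. ∎

## 5 Recovering the ratio bounds

Mittal and Gupta reach their theorem through their Propositions 3 and 5. Result 3 did not need these statements, but both follow from the same two ingredients.

For a weight $v$, write $\bar v=v/\mathbb E_Pv$ and let $\widehat Q$ have density $\bar v$ with respect to $P$. Both $w$ and $\bar v$ have mean one, so

$$
\operatorname{TV}(Q,\widehat Q)=\mathbb E_P(w-\bar v)_+=\mathbb E_P(\bar v-w)_+\le1.\tag{4}
$$

**Proposition 4 (Total-variation and $L^1$ bounds).** *For every weight $v$,*

$$
\mathbb P_Q\{Y\in\mathcal C_v(X)\}\ge1-\alpha-\operatorname{TV}(Q,\widehat Q)\ge1-\alpha-\mathbb E_P|w-v|.
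$$

*For the classifier weight,*

$$
\mathbb E_P|w-\widehat w_h|\le\frac1{\rho\gamma}\sqrt{\frac{\Delta_{\log}(h)}2}.
$$

*Proof.* By Lemma 1 and $0\le g_v+\alpha\le1$,

$$
\mathbb E_Q\,g_v\le\mathbb E_P[(w-\bar v)(g_v+\alpha)]\le\mathbb E_P(w-\bar v)_+ .
$$

With (2) and (4), this is the first inequality. If $\mathbb E_Pv\le1$, then $(w-\bar v)_+\le|w-v|$. Otherwise $(\bar v-w)_+\le|w-v|$. Either way, (4) gives the second inequality. The last is Proposition 2 with $g=\operatorname{sign}(w-\widehat w_h)$. ∎

## 6 Relation to prior work

**Conformal inference with estimated weights.** The statements of Result 3 and Proposition 4 are those of Mittal and Gupta (2026). The total-variation penalty is due to Lei and Candès (2021). Barber and Tibshirani (2025) rederive it within a general framework, and Choi (2026) applies the same transfer to joint shifts. Wang and Goel (2026) study coverage with clipped ratio estimates. We know of no proof of Result 3 other than the original.

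**Weighted ranks.** Lemma 1 is not new. It is the validity theorem of Tibshirani et al. (2019), written for unnormalized weights. The counting proof goes back to the importance-sampling $p$-values of Harrison (2012), and Barber et al. (2023) use the same count for conformal prediction with fixed weights.

**Improving a predictor along a test function.** A function that correlates with the residuals gives a step that lowers the loss. This principle underlies boosting (Friedman et al., 2000) and multicalibration (Hébert-Johnson et al., 2018). The closest precedent for Proposition 2 is Błasiok et al. (2023), who use the $1/4$-smoothness of the logistic loss to bound a calibration error by the gain from post-processing logits. Our contribution is the choice of direction: the conformal procedure's own excess miss rate, divided by $1-h$.

**Balance and density ratios.** The moment $\mathbb E[(D-h)g/(1-h)]$ is the covariate-balance moment for a treated population (Imai and Ratkovic, 2014). Menon and Ong (2016) relate classification regret to Bregman divergences between density ratios. The expression $1-1/u$ in Appendix A comes from the variational form of squared Hellinger distance, an instance of the representations in Nguyen et al. (2010).

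## 7 Discussion

Coverage is the expectation of one function, so the weights have to balance only that function. A proof through ratio error controls all bounded functions at once, and must pass from posteriors to odds and from odds to a normalized law. Working with $g_v$ removes the surrogate law, the event transfer, the normalization estimate, the cancellation identity, and Cauchy–Schwarz. The Bayes posterior enters only through (3).

The curvature bound $p(1-p)\le1/4$ remains. The Taylor inequality it gives is the convex dual of binary Pinsker, which explains why the two proofs reach the same constant.

Inequality (3) also allows other competitors, and Appendix A uses one to obtain a smaller penalty. Mittal and Gupta's experiment has $\rho=1/2$ and $\gamma=0.05$. At their largest tabulated regret, $8.29\times10^{-5}$, the penalty of Result 3 evaluates to $0.258$ and that of Proposition 5 to $0.058$.

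## 8 Limitations

Like the original theorem, Result 3 is a marginal statement about one test point, and it assumes that the shift acts only through $X$. It involves population regret, which must be bounded separately in applications. The improved classifiers depend on the unknown laws and serve only as proof devices. We do not claim that the dependence on $\rho$ or $\alpha$ in Appendix A is optimal.

## Disclosure

This paper was written by a language model. Its proofs have not been checked in a proof assistant.

## Appendix A. Dependence on the clipping level

The step in Proposition 2 is scaled up where $h$ is near one, and there the curvature bound $1/4$ is wasteful. A competitor that does not increase the source part of the loss avoids this waste.

**Proposition 5 (Square-root dependence).** *In the setting of Result 3, let $\widehat Q$ be the law defined in Section 5 for $v=\widehat w_h$. Then*

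$$
\mathbb P_Q\{Y\notin\mathcal C_{\widehat w_h}(X)\}-\alpha\le\operatorname{TV}(Q,\widehat Q)\le\sqrt{\frac{\Delta_{\log}(h)}{\rho\gamma}}.
$$

*The right side is the penalty of Result 3 multiplied by $\sqrt{2\rho\gamma}<1$.*

*Proof.* The first inequality is in Proposition 4. For the second, let $u$ be a positive function on $\mathcal X$ with finitely many values and $\mathbb E_{\widehat Q}u=1$. Put $b=\gamma(u-1)$, so that $\mathbb E_P[\widehat w_hb]=0$ and $1-h+b\ge\gamma u>0$. Define

$$
f=\frac{h(1-h+b)}{1-h+hb},\qquad 1-f=\frac{(1-h)^2}{1-h+hb}.
$$

The two numerators are positive and sum to the denominator, so $0<f<1$. From $\log z\ge1-1/z$ we get

$$
\log\frac{1-f}{1-h}\ge-\frac{hb}{1-h},\qquad
\log\frac fh\ge b-\frac{b^2}{1-h+b}\ge b-\frac{b^2}{\gamma u}=\gamma\Big(1-\frac1u\Big).
$$

The first lower bound has mean zero under $P$. Hence (3) gives

$$
\Delta_{\log}(h)\ge(1-\rho)\,\mathbb E_P\log\frac{1-f}{1-h}+\rho\,\mathbb E_Q\log\frac fh
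\ge\rho\gamma\Big(1-\mathbb E_Q\frac1u\Big).\tag{5}
$$

It remains to choose $u$. Let $\varepsilon=\operatorname{TV}(Q,\widehat Q)$, which is less than one because $\bar v>0$. Let $s=1$ on $\{w>\bar v\}$ and $s=-1$ elsewhere, so that $\mathbb E_Qs-\mathbb E_{\widehat Q}s=2\varepsilon$. The positive numbers

$$
c=\mathbb E_{\widehat Q}(1+\varepsilon s),\qquad c'=\mathbb E_Q(1-\varepsilon s)
$$

have sum $2(1-\varepsilon^2)$, so $cc'\le(1-\varepsilon^2)^2$. Taking $u=(1+\varepsilon s)/c$ gives

$$
\mathbb E_Q\frac1u=\frac{cc'}{1-\varepsilon^2}\le1-\varepsilon^2.
$$

By (5), $\Delta_{\log}(h)\ge\rho\gamma\varepsilon^2$. ∎

**Proposition 6 (Two-point lower bound).** *Fix $\alpha$, $\rho$, and $\gamma$. Suppose that $B\ge0$ is a constant for which coverage is at least $1-\alpha-B\sqrt{\Delta_{\log}(h)}$ in every instance of Result 3 with these parameters. Then*

$$
B\ge(1-\alpha)\sqrt{\frac{1-\gamma}{\gamma}}.
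$$

*Proof.* Let $Y=X\in\{0,1\}$ and $r(x,y)=y$. Take $P(X=1)=\tau\in(0,1)$ and $Q(X=1)=1$, with $h(0)=\gamma$ and $h(1)=1-\gamma$. Choose $n$, independently of $\tau$, so that $\widehat w_h(1)\le\alpha n\,\widehat w_h(0)$.

With probability $(1-\tau)^n$, all calibration scores are zero. The quantile at $x=1$ is then zero, and the target point is missed. Thus

$$
(1-\tau)^n-\alpha\le B\sqrt{\Delta_{\log}(h)}\le B\sqrt{L(h)}.
$$

As $\tau\to0$, the left side tends to $1-\alpha$ and $L(h)$ tends to $-\log(1-\gamma)\le\gamma/(1-\gamma)$. ∎

The ratio of this lower bound to the coefficient $(\rho\gamma)^{-1/2}$ in Proposition 5 is $(1-\alpha)\sqrt{\rho(1-\gamma)}$. The order $\gamma^{-1/2}$ is therefore optimal for each fixed $\alpha$ and $\rho$. The ratio tends to one as $\alpha,\gamma\to0$ and $\rho\to1$, so the numerical constant cannot be lowered uniformly over the parameters.
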